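# The Overfitting Time of Bandit Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stability selection and bandit feature selection both refit a base learner on subsamples of one data set. The first has a false positive guarantee of order $q^2/K$, where $K$ is the number of features and $q$ is the number selected per fit. We ask for how many iterations the second keeps this protection. For Thompson sampling with a LASSO learner in the isotropic Gaussian model, the answer is $\sqrt K/q$, up to subpolynomial factors. After a short burn-in and before this time, the bandit recovers the true features exactly. Afterwards it has about $(qt)^2/K$ false positives at iteration $t$, until it reaches the level of a single LASSO fit. More precisely, its output follows the regularization path of the full-sample LASSO, at an explicit penalty that decreases with $t$. A floor on the probability of playing each feature prevents this overfitting, and the critical floor is $q/\sqrt K$. The results cover the LASSO with a selection budget in polynomial dimension, and the LASSO with a fixed penalty when $K\ge n^5$.

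## 1 Introduction

Consider $n$ observations from the data generating process (DGP)

$$y=\sum_{k\in S^*}\beta_k^*x_k+\epsilon ,$$

where the true set $S^*$ is a small, unknown subset of $K$ features. A one-shot method estimates $S^*$ from a single fit. An iterative method fits many subsamples and keeps the features that are selected often. Stability selection offers every feature to every fit. Bandit selection saves computation by offering a feature less often once it has been rejected.

Wu [n.d.] compares the two iterative methods with LASSO as the base learner. In simulations with independent features, stability selection makes no false selections, while Thompson sampling makes many, and further iterations do not remove them. Wu gives a partial explanation based on fits that omit true features.

The two algorithms start out alike, since the first bandit iteration uses about half of the features. This suggests a question: *does the bandit initially share the protection of stability selection, and if so, when does it lose it?*

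The following heuristic predicts the answer. A noise feature with full-sample $z$-score $Z$ has a half-sample score near $Z/\sqrt2$. The luckiest noise feature therefore scores about $\sqrt{\log K}$ on most half-samples. A learner that keeps $q$ of $M$ offered features admits scores above roughly $\sqrt{2\log(M/q)}$. So the other noise features crowd out the luckiest one when $M\gg q\sqrt K$. Thompson sampling offers about $K/t$ noise features at iteration $t$, and the protection should end at

$$t^*=\frac{\sqrt K}{q}.$$

We prove this prediction and describe the selected set on both sides of $t^*$. The difficulty is that the offered set depends on the same data that are used to score it. We handle this by comparing the algorithm with a run that never looks at the data.

### 1.1 Related work

Meinshausen and Bühlmann [2010] bound the expected number of false positives of stability selection by $q^2/((2\pi-1)K)$ at a threshold $\pi>1/2$. They assume exchangeable noise selections and a learner no worse than random guessing. Shah and Samworth [2013] sharpen and extend this bound.

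Beinrucker et al. [2016] add feature subsets drawn independently of the data, and analyze them in a simplified score model. Yao and Allen [2020] propose both uniform and adaptive feature subsampling. They prove error control for the uniform version, assuming small selection probabilities for noise, and leave the adaptive version open. Liu and Zheng [2026] study a different adaptive sampler, guided by leave-one-covariate-out importance.

The bandit algorithm studied here is that of Liu and Ročková [2021]. Their guarantees, like the consistency result of Wu, assume that the mean rewards already separate signal from noise. We derive the behavior of the rewards from the DGP and the learner. To our knowledge, no earlier result locates the iteration at which adaptive feature sampling loses false positive control, or identifies its output afterwards.

The iteration count is known to act as an inverse $\ell_1$ penalty in stagewise regression [Efron et al., 2004], where coefficients are built up gradually. Here every fit is solved exactly, and the effect comes from the removal of competitors. Our proofs use the primal-dual witness method [Wainwright, 2009], leave-one-out arguments as in El Karoui et al. [2013], and the Beta-binomial identity used by Agrawal and Goyal [2012].

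### 1.2 Outline

Section 2 defines the model and the algorithms. Section 3 states and interprets the results. Section 4 discusses their limits. The proofs are in the Appendix.

## 2 Bandit Selection with a LASSO Learner

### 2.1 Set-up and notations

Let $n=2m$. The columns $x_1,\dots,x_K$ of $X$ and the error $\epsilon$ are independent $N(0,I_n)$ vectors. The set $S^*=\{1,\dots,d\}$ and its nonzero coefficients $\beta^*$ are fixed. The noise features form the set $\mathcal N=[K]\setminus S^*$. We let $n\to\infty$ with $K=n^{\kappa+o(1)}$, and write *whp* for "with probability tending to one".

The LASSO on rows $I$ and features $S$ with penalty $\mu>0$ minimizes

$$\frac1{2|I|}\|y_I-X_{I,S}\beta\|^2+\mu\|\beta\|_1 .$$

Almost surely the solution is unique and continuous in $\mu$ [Tibshirani, 2013]. Let $L(\mu)$ be its support when all rows and all features are used. Fix $c\in(0,1)$ and put

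$$\lambda=c\sqrt{2\log K/n}.$$

This penalty is too small for a single fit to exclude all noise, so resampling has something to correct. We consider two base learners.

- The **fixed-penalty learner** returns the support at $\lambda$, as in Wu's simulations. It selects at most $m$ features from a half-sample, and we set $q=m$.
- The **budgeted learner** follows the path down to $\lambda$, but stops before more than $q$ features are active. Its penalty is $\max\big(\lambda,\sup\{\mu:\text{the support at }\mu\text{ has more than }q\text{ elements}\}\big)$. Such a budget is the usual way to apply the bound of Meinshausen and Bühlmann.

### 2.2 From stability selection to Thompson sampling

For integers $a,b\ge1$, let

$$g(a,b)=P\big(\mathrm{Beta}(a,b)\ge\tfrac12\big)=P\big(\mathrm{Bin}(a+b-1,\tfrac12)\le a-1\big).\tag{1}$$

**Algorithm 1** Thompson sampling with a floor

*Input:* floor $\varphi\in[0,1]$, which may depend on $n$; fixed threshold $\pi\in(0,1)$; horizon $T$.

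Set $a_k=b_k=1$ for all $k$. For $t=1,\dots,T$:

1. Draw independent uniforms $U_{k,t}$ and play $S_t=\{k:U_{k,t}\le\max(g(a_k,b_k),\varphi)\}$.
2. Draw a uniform subset $I_t\subset[n]$ of size $m$, and run the learner on rows $I_t$ and features $S_t$.
3. For each $k\in S_t$, add one to $a_k$ if $k$ is selected (reward 1), and to $b_k$ otherwise (reward 0).
4. Report $\hat S_t=\{k:a_k/(a_k+b_k)\ge\pi\}$.

With $\varphi=0$ this is Thompson sampling for variable selection with uniform priors, which is Wu's Algorithm 2. With $\varphi=1$ it is stability selection, apart from an $O(1/t)$ change in the selection frequencies. Intermediate floors resemble the forced exploration of Liu et al. [2021].

## 3 When Bandit Selection Overfits

**Assumption 1 (Regimes)** *One of the following holds.*

*(a) The learner is budgeted, $q=n^{\alpha+o(1)}$, and $0<\gamma<\alpha<\min(1/2,\kappa/2)$.*

*(b) The learner has a fixed penalty, $\kappa\ge5$, and $\gamma=1/5$.*

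In both regimes $q^2/K\to0$. Define

$$p_t=\max\Big(\frac1t,\varphi\Big),\qquad u_t=\min\Big(\frac q{Kp_t},\,K^{-c^2/2}\Big),\qquad \lambda_t=2\sqrt{\frac{\log(1/u_t)}n},$$

and

$$F_t=Ku_t^2=\min\Big(\frac{q^2}{Kp_t^2},\,K^{1-c^2}\Big).$$

The effective penalty $\lambda_t$ is nonincreasing and at least $\lambda$. The predicted number of false positives $F_t$ is nondecreasing. A horizon $T$ is *admissible* if $T\le n^{O(1)}$ and $F_T\le n^\gamma$.

**Theorem 3.1 (The bandit follows the LASSO path)** *Let Assumption 1 hold and let $T$ be admissible. For every sufficiently small fixed $\eta>0$, whp the following hold simultaneously for all $n^\eta\le t\le T$.*

1. *$S^*\subseteq L((1+\eta)\lambda_t)\subseteq\hat S_t\subseteq L((1-\eta)\lambda_t)$.*
2. *If $F_t\le n^{-\eta}$, then $\hat S_t=S^*$.*
3. *If $F_t\ge n^{\eta}$, then $n^{-\eta}F_t\le|\hat S_t\setminus S^*|\le n^\eta F_t$.*

*Proof:* See Appendices A to D. □

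The conclusion is the same for every fixed $\pi$, so raising the reporting threshold does not remove the false positives.

### 3.1 Thompson sampling

**Corollary 3.1 (Overfitting time)** *Let Assumption 1 hold, let $\varphi=0$, and let $\eta>0$ be small. Then whp:*

1. *$\hat S_t=S^*$ for all $n^\eta\le t\le n^{-\eta}t^*$.*
2. *For admissible $T$ and all $n^\eta t^*\le t\le T$, the number of false positives is within a factor $n^\eta$ of $\min\big((t/t^*)^2,K^{1-c^2}\big)$. The horizon $\lfloor n^{\gamma/2}t^*\rfloor$ is always admissible.*
3. *If $K^{1-c^2}\le n^\gamma$, every polynomial $T$ is admissible, and $L((1+\eta)\lambda)\subseteq\hat S_t\subseteq L((1-\eta)\lambda)$ for all $K^{1-c^2/2}/q\le t\le T$.*

*Proof:* Put $p_t=1/t$ in Theorem 3.1. □

For example, take $K=n$, $q=n^{1/4}$ and $c^2=0.8$. The bandit is exactly right until about iteration $n^{0.25}$. By iteration $n^{0.35}$ it has about $n^{0.2}$ false positives, as many as a single LASSO fit.

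Omitted variables play no part in this failure. Lemma B.3 shows that whp every true feature is played in every iteration after $\lceil\log\log n\rceil$. Nor is there a conflict with Wu's Corollary 3.1, by which dropping noise improves a lower bound on the probability that one fit is entirely correct. An iterative method needs only that the errors change from fit to fit. Dropping noise features makes the same errors recur.

### 3.2 Keeping enough noise in the model

**Corollary 3.2 (Critical floor)** *Let Assumption 1 hold, let $T$ be any polynomial horizon, and let $\eta>0$ be small.*

1. *If $\varphi\ge n^\eta q/\sqrt K$, then whp $\hat S_t=S^*$ and $|S_t|\le n^{o(1)}Kp_t$ for all $n^\eta\le t\le T$.*
2. *If $\varphi=n^{-\eta}q/\sqrt K$, then whp $\hat S_t$ has at least $n^\eta$ false positives for all $n^\eta t^*\le t\le T$.*

*Proof:* See Appendix D. □

Part 1 includes stability selection. Within this family of algorithms, the number of features per fit can fall from $K$ to about $q\sqrt K$ without losing exact recovery, and no further.

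## 4 Discussion

Thompson sampling saves computation by dropping noise features, but those features are what keep the luckiest noise features from being selected repeatedly. Stopping well before $\sqrt K/q$ iterations, or using a floor well above $q/\sqrt K$, avoids the problem. Both quantities are known to the user.

The results have several limits. They identify exponents, for isotropic Gaussian features and a fixed number of signals, and they do not cover more than $n^\gamma$ false positives. The fixed-penalty proof needs $\kappa\ge5$, although the heuristic suggests that $\kappa>2$ is enough. The theorem therefore establishes a mechanism for the behavior Wu observed, but makes no numerical prediction at $n=200$, $K=1000$. We have not analyzed bootstrap samples, cross-validated penalties, or the top-two algorithm.

## References

S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*, 2012.

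A. Beinrucker, Ü. Dogan, and G. Blanchard. Extensions of stability selection using subsamples of observations and covariates. *Statistics and Computing*, 26:1059–1077, 2016.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

B. Efron, T. Hastie, I. Johnstone, and R. Tibshirani. Least angle regression. *Annals of Statistics*, 32:407–499, 2004.

N. El Karoui, D. Bean, P. Bickel, C. Lim, and B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 110:14557–14562, 2013.

K. Liu, H. Huang, W. Zhang, A. Hariri, Y. Fu, and K. Hua. Multi-armed bandit based feature selection. *SIAM International Conference on Data Mining*, 2021.

X. Liu and L. Zheng. Model-agnostic feature selection via LOCO-guided adaptive minipatch sampling. arXiv:2609.24126, 2026.

Y. Liu and V. Ročková. Variable selection via Thompson sampling. *Journal of the American Statistical Association*, 2021.

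N. Meinshausen and P. Bühlmann. Stability selection. *J. R. Statist. Soc. B*, 72:417–473, 2010.

R. Shah and R. Samworth. Variable selection with error control: another look at stability selection. *J. R. Statist. Soc. B*, 75:55–80, 2013.

R. J. Tibshirani. The lasso problem and uniqueness. *Electronic Journal of Statistics*, 7:1456–1490, 2013.

M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55:2183–2202, 2009.

E. (Y.) Wu. Limitations and opportunities of bandit algorithms for feature selection. Manuscript, n.d.

T. Yao and G. Allen. Feature selection for huge data via minipatch learning. arXiv:2010.08529, 2020.

# Appendix

## A Preliminaries

Write $\ell=\log n$ and $x_0=\epsilon$, and let $\langle\cdot,\cdot\rangle_I$ be the inner product over rows $I$. Put

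$$\tau_t=\sqrt{2\log(1/u_t)}=\lambda_t\sqrt m,\qquad Z_k=\langle x_k,\epsilon\rangle/\|\epsilon\|\quad(k\in\mathcal N).$$

The $Z_k$ are independent standard normals. Constants $C$ may change from line to line, but do not depend on the small parameters $\delta,\nu,\eta$. For $t\le T$ we have $n^{-C}\le u_t\le n^{-1/C}$. Hence $\tau_t\asymp\sqrt\ell$, and for fixed $x>0$,

$$P(|N(0,1)|\ge x\tau_t)=u_t^{x^2}n^{o(1)}.\tag{2}$$

We use Chernoff's bound in the following form. With probability $1-e^{-\Omega(\ell^2)}$, a binomial variable of mean $M$ is at most $2M+\ell^2$, and is at least $M/2$ if $M\ge\ell^2$. This permits union bounds over all features and iterations.

**Lemma A.1 (Design)** *Whp the following hold for all $0\le j,k\le K$ and all distinct $s,t\le T$.*

*(i) $|I_s\cap I_t|=n/4+o(n)$, and $\big|\langle x_j,x_k\rangle_I-|I|\mathbf 1\{j=k\}\big|\le C\sqrt{n\ell}$ for $I\in\{[n],I_t,I_s\cap I_t\}$.*

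*(ii) $\sum_i x_{ki}^2\epsilon_i^2\le4n$.*

*Proof:* Part (i) follows from the Hoeffding and Bernstein inequalities and a union bound. For (ii) with $k\ge1$, condition on $\epsilon$ and apply Bernstein's inequality, using $\|\epsilon\|^2\le2n$ and $\max_i\epsilon_i^2\le C\ell$. For $k=0$, use the law of large numbers. □

Let $\mathcal E$ be the event that (ii) holds and that (i) holds for $I=[n]$. It depends only on the data.

**Lemma A.2 (Sparse fits)** *Fix $\nu\in(0,1)$ and $\alpha'<1/2$. On the event in Lemma A.1, the following holds for large $n$, for $I\in\{[n],I_1,\dots,I_T\}$ and every feature set $S$. Put*

$$e=y-X_{S\cap S^*}\beta^*_{S\cap S^*},\qquad h_k=\langle x_k,e\rangle_I/|I|.$$

*Suppose that $\mu\ge\sqrt{\ell/n}/C$ and that $B=\{k\in S\cap\mathcal N:|h_k|\ge(1-\nu)\mu\}$ has at most $n^{\alpha'}$ elements. Then the LASSO support on $(I,S)$ at $\mu$ lies in $B\cup(S\cap S^*)$. If also $\mu\le C\sqrt{\ell/n}$, the support contains $S\cap S^*$ and every $k\in S\cap\mathcal N$ with $|h_k|\ge(1+\nu)\mu$.*

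*Proof:* Solve the LASSO on $E=B\cup(S\cap S^*)$, and let $\Delta$ be the solution minus the true coefficient vector. By Lemma A.1, every $k\in S$ has $|h_k|\le C\mu$ and

$$\frac{\langle x_k,e-X_E\Delta\rangle_I}{|I|}=h_k-\Delta_k\mathbf 1\{k\in E\}+O\big(|E|\sqrt{\ell/n}\big)\|\Delta\|_\infty .$$

For $k\in E$, the optimality conditions bound the left side by $\mu$ in absolute value. Since $|E|\sqrt{\ell/n}\to0$, we get $\|\Delta\|_\infty\le C\mu$, so the last term is $o(\mu)$. The optimality conditions therefore also hold on $S\setminus E$, and this is the solution on $S$. A noise feature with coefficient zero has $\Delta_k=0$, so $|h_k|\le(1+o(1))\mu$. If $\mu\to0$, then $\|\Delta\|_\infty\to0$ and the true features have nonzero coefficients. □

**Lemma A.3 (Half-sample scores)** *For each $\delta>0$ there is $\zeta>0$ such that, for large $n$, for any data in $\mathcal E$ and any $k\in\mathcal N$, a uniform half-sample $I$ satisfies*

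$$P\Big(\Big|\frac{\langle x_k,\epsilon\rangle_I}{\|\epsilon\|_I}-\frac{Z_k}{\sqrt2}\Big|>\delta\tau_T\Big)\le n^{-\zeta}.$$

*Proof:* Generate $I$ by pairing the rows at random and choosing one row from each pair. For any numbers $\psi_i$, Hoeffding's inequality gives

$$P\Big(\Big|\sum_{i\in I}\psi_i-\tfrac12\sum_i\psi_i\Big|\ge x\Big)\le2\exp\Big(-x^2\Big/\sum_i\psi_i^2\Big).$$

Apply this to $\psi_i=x_{ki}\epsilon_i$ and to $\psi_i=\epsilon_i^2$, with $x=\nu\sqrt{n\ell}$. Outside probability $4n^{-\nu^2/4}$, the difference in the lemma is at most $(\sqrt2\nu+o(1))\sqrt\ell$. Take $\nu$ small. □

## B Two Auxiliary Runs

Fix a small $\delta>0$ and let $t_0=\lceil\log\ell\rceil$. Both auxiliary runs use the same $U_{k,t}$ and $I_t$ as Algorithm 1.

The **reference run** gives reward 1 to true features and 0 to noise features. Its played sets $R_t$ do not depend on the data. Put $J_t=S^*\setminus R_t$ for $t\le t_0$, and $J_t=\emptyset$ for $t>t_0$. Let $e_t$ equal $\epsilon+X_{J_t}\beta^*_{J_t}$ on $I_t$ and zero elsewhere. Define

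$$v_t=e_t/\|e_t\|,\qquad z_{k,t}=\langle x_k,v_t\rangle,$$

$$A_t=\{k\in\mathcal N:|z_{k,t}|\ge(1-\delta)\tau_t\},\qquad A_t^+=\{k\in\mathcal N:|z_{k,t}|\ge(1+\delta)\tau_t\}.$$

Let $\mathcal G$ be generated by $\epsilon$, the true columns, and all $I_t$ and $U_{k,t}$. Given $\mathcal G$, the sets $R_t$ and vectors $v_t$ are fixed, and the noise columns are independent standard Gaussians.

The **constrained run** gives reward 1 to played features in $S^*\cup A_t^+$, and 0 to played features in $\mathcal N\setminus A_t$. For the remaining played features it follows the learner. In Appendices B and C, $S_t$ denotes the played set of this run. Note that $S_t\cap S^*=R_t\cap S^*$. Appendix C shows that whp the constrained run equals the actual run.

Call $k\in\mathcal N$ *weak at $t$* if $|Z_k|<\sqrt2(1-2\delta)\tau_t$, and *strong at $t$* if $|Z_k|\ge\sqrt2(1+3\delta)\tau_t$. A feature that is weak at $t$ is weak at all earlier times.

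**Lemma B.1 (Weak features)** *There is a deterministic $\omega=n^{o(1)}$, $\omega\ge1$, such that whp the following holds for all $t\le T$. In the constrained run, every feature that is weak at $t$ has $g\le\omega/t$ at the start of iteration $t$. So does every noise feature in the reference run. If $t\ge n^\eta$, then after iteration $t$ of the constrained run, uniformly, weak features have posterior mean $o(1)$ and true features have posterior mean $1-o(1)$.*

*Proof:* Call a play of $k\in\mathcal N$ at a time $s>t_0$ *exceptional* if $|z_{k,s}-Z_k/\sqrt2|>\delta\tau_T$. Condition on data in $\mathcal E$. Each $I_s$ is independent of the past and of $S_s$. By Lemma A.3, the number of exceptional plays among the first $j$ is dominated by $\mathrm{Bin}(j,n^{-\zeta})$. This variable exceeds $t_0+j/\ell$ with probability at most $(e\ell n^{-\zeta})^{t_0}$, which is smaller than any power of $1/n$. So whp, for all $k$ and $j$,

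$$\text{at most }t_0+j/\ell\text{ of the first }j\text{ plays of }k\text{ are exceptional.}\tag{3}$$

Next, whp the number $j$ of plays of any feature in the first $t$ iterations of either run satisfies

$$2^{j+1}\ge t/\ell^2.\tag{4}$$

Otherwise (1) gives $g\ge2^{-j-1}>\ell^2/t$ throughout those iterations. Then $j\ge\#\{s\le t:U_{k,s}\le\ell^2/t\}\ge\ell^2/2$ by Chernoff's bound, contradicting $j<\log_2t=O(\ell)$.

A feature that is weak at $t$ can be rewarded at $s\le t$ only if $s\le t_0$ or the play is exceptional. After $j$ plays it therefore has $i\le2t_0+j/\ell$ rewards. By (1) and the exponential Markov inequality,

$$g=P\big(\mathrm{Bin}(j+1,\tfrac12)\le i\big)\le\ell^{\,i}\Big(\frac{1+1/\ell}2\Big)^{j+1}\le\ell^{\,2t_0}\,2^{-(1-o(1))(j+1)}.$$

Since $\ell^{2t_0}=n^{o(1)}$ and $T$ is polynomial, (4) gives the bound on $g$. The reference run is the case $i=0$.

For $t\ge n^\eta$, (4) gives $j=\Omega(\ell)$. The posterior mean $(i+1)/(j+2)$ is then $o(1)$ for weak features. It is $1-o(1)$ for true features, which have $i=j$. □

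**Lemma B.2 (Strong features)** *Whp, uniformly over $n^\eta\le t\le T$, every feature that is strong at $t$ has posterior mean $1-o(1)$ after iteration $t$ of the constrained run.*

*Proof:* Fix data in $\mathcal E$, a time $t$, and a feature $k$ that is strong at $t$. For $s\le t$ we have $\tau_s^2\le\tau_t^2+2\log(t/s)$. Choose $\xi>0$ with $3\xi\le\min(\zeta,\eta/2)$, so small that $(1+\delta)\tau_s\le(1+2\delta)\tau_t$ whenever $tn^{-3\xi}\le s\le t$. At those times every play of $k$ that is not exceptional is rewarded. So, given the past, a play at time $s$ fails with probability at most a deterministic $f_s$, where

$$1+\sum_{s\le t}f_s\le1+tn^{-3\xi}+tn^{-\zeta}\le tn^{-2\xi}.$$

We must show that $k$ recovers from its early failures. Let $w(a,b)=1/\max(g(a,b),\varphi)$, and define

$$\Psi(a,b)=\sum_{i=a}^bw(i,b)\quad(a\le b),\qquad \Psi(a,b)=b+1-a\quad(a>b).$$

Thus $\Psi\le0$ exactly when $a>b$, and $w\le\max(\Psi,2)$. A success lowers $\Psi$ by at least $w/2$.

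A failure raises $\Psi$ by at most $2w$. This is immediate when $a>b$. For $i\le b$ and $Y\sim\mathrm{Bin}(i+b-1,\frac12)$, (1) gives

$$g(i+1,b+1)-g(i,b)=\tfrac14\big(P(Y=i)-P(Y=i-1)\big)\ge0 .$$

It also gives $g(a,b+1)\ge g(a,b)/2$. Hence, for $a\le b$,

$$\Psi(a,b+1)=w(a,b+1)+\sum_{i=a}^bw(i+1,b+1)\le2w(a,b)+\Psi(a,b).$$

Let $w_s$ be the value of $w$ at the start of iteration $s$, and $\Psi_s$ the value of $\Psi$ at its end. Put

$$V_s=2+\sum_{s'\le s}2w_{s'}\mathbf 1\{\text{failure at }s'\},\qquad Y_s=w_s\mathbf 1\{\text{success at }s\}.$$

Then $\Psi_s\le V_s-\frac12\sum_{s'\le s}Y_{s'}$ and $w_s\le V_{s-1}$.

A failure at $s$ has conditional probability at most $f_s/w_s$. For each integer $N\ge1$ it follows that

$$E[V_s^N-V_{s-1}^N\mid\text{past}]\le2N3^{N-1}f_sV_{s-1}^{N-1}.$$

Summing over $s$ and inducting on $N$ gives $EV_t^N\le C_N(tn^{-2\xi})^N$. With $Q=tn^{-\xi}$, we obtain $P(V_t>Q)\le C_Nn^{-N\xi}$ for every $N$.

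Let $Y'_s=Y_s$ if $V_{s-1}\le Q$, and $Y'_s=1$ otherwise. Then $0\le Y_s'\le Q$ and $E[Y_s'\mid\text{past}]\ge1-f_s$. Using $e^{-x}\le1-x/2$ on $[0,1]$,

$$P\Big(\sum_{s\le t/2}Y'_s\le\frac t8\Big)\le\exp\Big(\frac t{8Q}-\frac1{2Q}\sum_{s\le t/2}(1-f_s)\Big)\le e^{-n^\xi/9}.$$

Outside these two events, $\Psi_s\le Q-t/16<0$ for all $t/2\le s\le t$. The feature is then played whenever $U_{k,s}\le1/2$ in that period, hence at least $t/5$ times by Chernoff's bound. By (3) it fails at most $tn^{-3\xi}+t_0+t/\ell=o(t)$ times in total. A union bound over $k$ and $t$ completes the proof. □

**Lemma B.3 (Reference sets)** *Let $M_t=|R_t\cap\mathcal N|$. Whp, for all $t\le T$, we have $S^*\setminus R_t=J_t$ and $M_t\le n^{o(1)}(1+Kp_t)$. Also $M_t\ge Kp_t/5$ whenever $Kp_t\ge q$.*

*Proof:* With $\varphi=0$, the expected total number of iterations that skip a given true feature is $\sum_{j\ge0}(2^{j+1}-1)^{-1}<\infty$. The last such iteration is thus almost surely finite, and its law does not depend on $n$. A floor only adds plays of true features. Since $t_0\to\infty$, the first claim follows.

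The upper bound on $M_t$ follows from Lemma B.1 and Chernoff's bound for $\#\{k:U_{k,t}\le\omega p_t\}$.

For the lower bound, a noise feature is played with probability $1/w_s$, and a play at most doubles $w_s$. So $Ew_t\le t+1$, and Jensen's inequality gives $P(k\in R_t)\ge\max(1/(t+1),\varphi)\ge p_t/2$. Features are independent in the reference run, so Chernoff's bound applies. □

The next lemma shows that few data-dependent features can affect any one fit.

**Lemma B.4 (Discrepancy)** *Whp, for all $t\le T$,*

$$|(S_t\triangle R_t)\cap A_t|\le n^{C\delta}\big(n^\gamma+qu_T^{1/3}\big).$$

*For small $\delta$, this is $o(q)$ in regime (a) and at most $D-1$ in regime (b), where $D=\lfloor n^{2/9}\rfloor$.*

*Proof:* By (2) and Chernoff's bound, at most $n^{\gamma+C\delta}$ noise features are not weak at $t$. It remains to count the weak ones.

If $\varphi\ge\omega/t$, Lemma B.1 shows that both runs play a weak feature exactly when $U_{k,t}\le\varphi$. There is then nothing to count. So assume $\varphi t<\omega$, which gives $\sum_{s<t}p_s\le n^{o(1)}$.

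A weak $k\in(S_t\triangle R_t)\cap A_t$ must have been rewarded in the constrained run at some $s<t$. By Lemma B.1,

$$U_{k,s}\le\omega p_s,\qquad U_{k,t}\le\omega p_t,\qquad k\in A_s\cap A_t\qquad\text{for some }s<t.\tag{5}$$

Condition on everything in $\mathcal G$ except the uniforms of the noise features. The events (5) are then independent across $k$. By Lemma A.1(i), applied to $\epsilon$ and the true columns, $I_s\cap I_t$ carries a fraction $1/2+o(1)$ of each of $\|e_s\|^2$ and $\|e_t\|^2$. Thus $|\langle v_s,v_t\rangle|\le1/2+o(1)$. Gaussian tail bounds for $z_{k,s}\pm z_{k,t}$ give

$$P(k\in A_s\cap A_t)\le4\exp\Big(-\frac{(1-\delta)^2\tau_t^2}{3/2+o(1)}\Big)\le n^{C\delta}u_t^{4/3}.$$

The expected number of features satisfying (5) is therefore at most $n^{C\delta}Kp_tu_t^{4/3}\le n^{C\delta}qu_T^{1/3}$. Chernoff's bound proves the first claim.

In regime (a), $\gamma<\alpha$ and $u_T\le n^{-1/C}$. In regime (b), $u_T=\sqrt{F_T/K}\le n^{-12/5+o(1)}$, so the bound is at most $n^{1/5+C\delta}$. □

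## C The Learner Obeys the Constraints

**Lemma C.1** *For small $\delta$, whp the following holds for all $t\le T$. On $(I_t,S_t)$, the learner selects all of $S_t\cap(S^*\cup A_t^+)$ and nothing outside $S^*\cup A_t$.*

By induction on $t$, the actual and constrained runs coincide on this event.

Call iteration $t$ *crowded* if $u_t=q/(Kp_t)$. Lemma B.3 gives

$$M_tu_t\le n^{o(1)}q\ \text{ always},\qquad M_tu_t\ge q/5\ \text{ if $t$ is crowded}.\tag{6}$$

Every $t\le t_0$ is crowded, because $q/\sqrt K$ is polynomially small. Hence an iteration that is not crowded has $\lambda_t=\lambda$ and $\|e_t\|=(1+o(1))\sqrt m$. In every iteration, $(1-o(1))\sqrt m\le\|e_t\|\le C\sqrt m$.

### C.1 Proof for the budgeted learner

Put $\mu_t=\tau_t\|e_t\|/m$, so that $\mu_t\ge(1-o(1))\lambda$. In Lemma A.2, noise features have $h_k=\mu_tz_{k,t}/\tau_t$.

Let $N_t(x)$ count the noise features in $S_t$ with $|z_{k,t}|\ge x\tau_t$. For $x\ge1-\delta$, Lemma B.4 shows that $N_t(x)$ differs by $o(q)$ from the same count for $R_t$. The latter is binomial given $\mathcal G$. By (2) and (6), whp for all $t$,

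$$N_t(1-\delta)\le qn^{C\delta},\qquad N_t(1+\delta/4)=o(q),\qquad N_t(1-\delta/4)>q\ \text{ if $t$ is crowded}.$$

For small $\delta$, the first bound lets us apply Lemma A.2, with $\nu=\delta/8$, at every penalty $\mu\ge(1-\delta/2)\mu_t$.

By the second bound, the support has at most $d+o(q)$ elements at every $\mu\ge(1+\delta/2)\mu_t$. The learner's penalty is therefore at most $(1+\delta/2)\mu_t$.

If $t$ is crowded, the third bound shows that the support at $(1-\delta/2)\mu_t$ has more than $q$ elements. If $t$ is not crowded, then $\lambda=(1+o(1))\mu_t$. In either case the learner's penalty is at least $(1-\delta/2)\mu_t$. Lemma A.2 at the learner's penalty gives the claim. □

### C.2 Proof for the fixed-penalty learner

Here the support may be too large for Lemma A.2, so we study the residual instead. Fix $t$ and restrict all vectors to $I_t$. The new probability estimates below are strong enough for a union bound over $t$.

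Put $\Lambda=m\lambda\asymp\sqrt{n\ell}$ and $\rho=\Lambda/\tau_t$. Then $\rho\asymp\sqrt n$ and $\rho\le\sqrt m$, with equality if $t$ is not crowded.

Let $r(S)$ be the LASSO residual on features $S$. By duality it maximizes

$$\Phi(r)=\langle y,r\rangle-\tfrac12\|r\|^2\quad\text{subject to}\quad|\langle x_j,r\rangle|\le\Lambda\ \text{ for all }j\in S .$$

In particular $\|r(S)\|\le\|y\|\le C\sqrt n$. By uniqueness, $k\in S$ is selected exactly when $|\langle x_k,r(S\setminus k)\rangle|>\Lambda$.

In Steps 1 and 2, $R$ is either $R_t$ or $R_t$ with one true feature removed. Let $\mathcal S(R)$ be the family of sets obtained from $R$ by adding or removing at most $D$ noise features in total.

**Step 1: changing $D$ features has little effect.** Comparison with the zero vector shows that every solution has $\|\beta\|_1\le\|y\|^2/(2\Lambda)\le C\sqrt{n/\ell}$. The optimality conditions and Lemma A.1 then give

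$$\|x_j\|^2|\beta_j|\le|\langle x_j,y\rangle|+\Lambda+C\sqrt{n\ell}\,\|\beta\|_1\le Cn .$$

Thus $\|\beta\|_\infty\le C$. Define

$$W=\max\{|\langle x_k,r(S)\rangle|:S\in\mathcal S(R),\ k\in\mathcal N\setminus S\}.$$

Take $S,S'\in\mathcal S(R)$, with solutions $\beta,\beta'$ extended by zero and residuals $r,r'$. Since $r-r'=X(\beta'-\beta)$ and $\langle X\beta,r\rangle=\Lambda\|\beta\|_1$, and likewise for $\beta'$,

$$\|r-r'\|^2=\sum_j\big(\beta_j'\langle x_j,r\rangle-\Lambda|\beta_j'|\big)+\sum_j\big(\beta_j\langle x_j,r'\rangle-\Lambda|\beta_j|\big)\le CDW.$$

The inequality holds because only indices in $S\triangle S'$ can give positive terms.

For fixed $S\in\mathcal S(R)$ and $k\in\mathcal N\setminus S$, the pair $r(S),r(R\setminus k)$ is independent of $x_k$ given $\mathcal G$. There are $e^{O(D\ell)}$ choices of $(S,k)$. Gaussian tail bounds give, simultaneously for all of them,

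$$|\langle x_k,r(S)-r(R\setminus k)\rangle|\le C\sqrt{D\ell}\,\|r(S)-r(R\setminus k)\|\le CD\sqrt{\ell W}.$$

A union bound over $k$ alone gives $|\langle x_k,r(R\setminus k)\rangle|\le C\sqrt{n\ell}$. Hence $W\le C\sqrt{n\ell}+CD\sqrt{\ell W}$. Since $D^2\le n^{4/9}$, this forces $W\le C\sqrt{n\ell}$. Because $Dn^{1/4}\le n^{17/36}$, we conclude that, uniformly,

$$\|r(S)-r(R)\|=o(\sqrt n),\qquad|\langle x_k,r(S)-r(R\setminus k)\rangle|=o(\sqrt n).\tag{7}$$

**Step 2: a feasible point.** Fix a small $\nu>0$. Let $e_R=y-X_{R\cap S^*}\beta^*_{R\cap S^*}$ and $v_R=e_R/\|e_R\|$. Let $B$ consist of the true features in $R$ and the noise features $j\in R$ with $|\langle x_j,v_R\rangle|>(1+\nu)\tau_t$. By (2) and (6), $|B|\le n^{1-\nu'}$ for some $\nu'>0$.

The least singular value of an $m\times s$ standard Gaussian matrix is below $\sqrt m-\sqrt s-x$ with probability at most $e^{-x^2/2}$ [Davidson and Szarek, 2001]. By a union bound, every set of at most $n^{1-\nu'}$ columns has least singular value at least $\sqrt m/2$. Also $|\langle x_j,v_R\rangle|\le C\sqrt\ell$ for $j\in R$, by Lemma A.1. The projection $v'$ of $v_R$ onto the span of $X_B$ therefore satisfies

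$$\|v'\|^2\le C|B|\ell/m\le n^{-\nu'/2}.$$

Condition on $\mathcal G$, on all the numbers $\langle x_j,v_R\rangle$, and on $X_B$. For $j\in R\setminus B$, the component of $x_j$ orthogonal to $v_R$ is still standard Gaussian. So $|\langle x_j,v'\rangle|\le C\sqrt\ell\,\|v'\|=o(1)$ for all such $j$.

The vector $\rho(v_R-v')/(1+2\nu)$ is thus orthogonal to $X_B$ and satisfies all remaining constraints of $R$. Evaluating $\Phi$ there gives

$$\Phi(r(R))\ge\rho\|e_R\|-\rho^2/2-C\nu n.\tag{8}$$

**Step 3: the reference residual is close to $\rho v_t$.** Let $r=r(R_t)$. Feasibility gives $|\langle y-e_t,r\rangle|\le\Lambda\|\beta^*\|_1=o(n)$. Rearranging (8),

$$\tfrac12\|r-\rho v_t\|^2\le(\|e_t\|-\rho)\big(\langle v_t,r\rangle-\rho\big)+C\nu n.\tag{9}$$

If $t$ is not crowded, then $\|e_t\|-\rho=o(\sqrt n)$, so the product is $o(n)$.

Suppose $t$ is crowded. For a fixed unit vector $\theta$, (2) and (6) give, for some $\nu''>0$,

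$$P\Big(\max_{j\in R_t\cap\mathcal N}|\langle x_j,\theta\rangle|<(1-\nu)\tau_t\ \Big|\ \mathcal G\Big)\le\exp(-n^{1+\nu''}).$$

The unit sphere has a $1/n$-net of size $e^{O(n\ell)}$, and $\|x_j\|\le2\sqrt m$. So the maximum is at least $(1-2\nu)\tau_t$ for every unit $\theta$. Feasibility now gives $\|r\|\le\rho/(1-2\nu)$. Since $-o(\sqrt n)\le\|e_t\|-\rho\le C\sqrt n$, the product in (9) is at most $C\nu n$. In both cases,

$$\|r(R_t)-\rho v_t\|\le C\sqrt{\nu n}.\tag{10}$$

**Step 4: the selected features.** For $k\in\mathcal N$, the vector $r(R_t\setminus k)-\rho v_t$ is independent of $x_k$ given $\mathcal G$. Its norm is at most $C\sqrt{\nu n}$, by (7) and (10). Its inner product with $x_k$ is therefore at most $C\sqrt{\nu n\ell}$ in absolute value, for all $k$. Using (7) again and taking $\nu$ small,

$$\Big|\frac{\langle x_k,r(S)\rangle}\Lambda-\frac{z_{k,t}}{\tau_t}\Big|\le C\sqrt\nu+o(1)<\delta\qquad\text{for all }S\in\mathcal S(R_t),\ k\in\mathcal N\setminus S.\tag{11}$$

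Set $S'=R_t\triangle\big((S_t\triangle R_t)\cap A_t\big)$. By Lemma B.4, both $S'$ and $S'\setminus k$ belong to $\mathcal S(R_t)$ for every $k\in\mathcal N$. By (11), the fit on $S'$ selects all of $S'\cap A_t^+$ and no noise feature outside $A_t$. Its residual also satisfies the constraint of every noise feature outside $A_t$, whether or not that feature is in $S'$. Since $S_t$ and $S'$ agree on $S^*\cup A_t$, the optimality conditions show that they have the same solution.

Finally, let $k\in S'\cap S^*$. Apply (7) and (8) with $R=R_t\setminus k$, and apply (7) and (10) with $R=R_t$. This gives

$$\Phi(r(S'\setminus k))\ge\rho\|e_t+\beta_k^*x_k\|-\frac{\rho^2}2-C\nu n,\qquad\Phi(r(S'))\le\rho\|e_t\|-\frac{\rho^2}2+C\sqrt\nu\,n .$$

By Lemma A.1, $\|e_t+\beta^*_kx_k\|-\|e_t\|\ge\sqrt n/C$. For small $\nu$ the two residuals therefore differ, so $k$ is selected. □

## D Proofs for Results in Section 3

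### D.1 Proof for Theorem 3.1

Let $H_t(x)=\{k\in\mathcal N:|Z_k|\ge\sqrt2\,x\tau_t\}$, and choose $\delta$ much smaller than $\eta$. Lemmas B.1, B.2 and C.1 show that whp, for all $n^\eta\le t\le T$,

$$S^*\cup H_t(1+3\delta)\subseteq\hat S_t\subseteq S^*\cup H_t(1-2\delta).\tag{12}$$

By (2), $|H_t(x)|$ is binomial with mean $F_t\,n^{O(|x-1|)+o(1)}$. Chernoff's bound gives part 3.

For part 2, take the largest $t\le T$ with $F_t\le n^{-\eta}$. By Markov's inequality, $H_t(1-2\delta)$ is empty whp. The corresponding sets at earlier times are contained in it.

For part 1, use Lemma A.2 with all rows and all features. Here $h_k=(1+o(1))Z_k/\sqrt n$ for $k\in\mathcal N$, and $\lambda_t=\sqrt2\,\tau_t/\sqrt n$. Whp $|H_T(1-2\eta)|\le n^{\gamma+C\eta}$, and the exponent is below $1/2$ for small $\eta$. The lemma with $\nu=\eta/4$ gives

$$S^*\subseteq L((1+\eta)\lambda_t)\subseteq S^*\cup H_t(1+\eta/2),\qquad S^*\cup H_t(1-\eta/2)\subseteq L((1-\eta)\lambda_t).$$

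Combining these with (12) proves part 1. □

### D.2 Proof for Corollary 3.2

In part 1, $F_t\le n^{-2\eta}$ for every $t$. So $T$ is admissible, and Theorem 3.1 gives exact recovery. Its proof shows that whp all noise features are weak at $T$. By Lemma B.1 and Chernoff's bound,

$$|S_t|\le d+\#\{k:U_{k,t}\le\omega p_t\}\le n^{o(1)}Kp_t .$$

In part 2, take $2\eta<\min(\gamma,\kappa(1-c^2))$. Then $F_t=n^{2\eta}$ for all $t\ge n^\eta t^*$. So $T$ is admissible, and part 3 of Theorem 3.1 applies. □
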